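# The Complexity of Bounded-Memory Equilibria in Sequential Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential routing game, $n$ agents cross a network of FIFO queues and pick a new edge at every vertex. Ismaili showed that deciding whether a subgame perfect equilibrium (SPE) exists is PSPACE-hard, and suggested turning to simple strategies. We show that limiting memory makes the problem provably intractable. All our results concern pure strategies on acyclic networks, where agents may have different sinks.

Suppose that decisions are simultaneous, with ties broken by priorities on agents or on edges. Deciding whether some SPE depends only on the current configuration is NEXP-complete. For fixed $\beta,\gamma\ge0$ with $\beta+\gamma<1$, it is even NEXP-hard to tell games with such an SPE from games that have an SPE, but no $n^\gamma$-approximate one with $n^\beta$ bits of memory per agent. We also construct games that have an SPE, but in which every $\alpha$-approximate SPE needs $\Omega(n/\alpha)$ bits. Both ends of this trade-off are nearly tight: $O(n\log(n|V|))$ bits suffice whenever an SPE exists, and an $n$-approximate SPE needs no memory. When agents take turns, the same hardness holds for approximating the best equilibrium delay of a given agent.

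## 1 Introduction

In a routing game over time, an agent congests an edge only while she is on it. In a *sequential* routing game [CCCW17, Ism18], she also builds her path as she goes, after seeing where the others are. The natural stable outcome is then a subgame perfect equilibrium (SPE).

An SPE may prescribe a different decision after every history, which is a lot to ask of a driver or a router. One would prefer equilibria in which agents look at the present traffic and remember little else. Such equilibria exist when there is a single sink and ties are broken by priorities on edges: the SPE of [CCCW17] is computed from the current configuration alone. For general games, [Ism18] proves PSPACE-hardness and points to two ways forward, namely priorities on edges and simple, compact strategies.

We show how little can be gained in these directions when simplicity means small memory. An agent may have to remember a number of bits proportional to the number of agents. With polynomially less memory, equilibrium existence moves from PSPACE up to NEXP-completeness, under edge priorities as well as agent priorities. Since $\mathrm{NP}\ne\mathrm{NEXP}$, this rules out polynomial-time algorithms and polynomial-time verifiable certificates, without any complexity assumption.

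**Related Work.** For *FIFO routing games over time*, where paths are chosen once, pure Nash equilibria may fail to exist [WHK14], and deciding their existence is $\Sigma_2^P$-complete [Ism17]. For *sequential routing games*, [CCCW17, CCCW21] prove the existence result above. The closest work is [Ism18]. Under agent priorities, it shows PSPACE-hardness of deciding SPE existence with simultaneous decisions, of computing an SPE outcome when agents take turns, and of approximating an agent's guaranteed delay within $n^{1-\varepsilon}$. We borrow three of its devices: a delay of one round serves as a signal, a crowd amplifies that delay, and a game without equilibrium is switched on or off. In a related model with load-dependent costs, [BMSS20] decides SPE existence in doubly exponential space. We know of no earlier lower bound on memory in sequential routing games.

For *games on explicitly given graphs*, the existence of a positional Nash equilibrium with prescribed payoffs is NP-complete in stochastic games [UW11]. Constrained SPE existence is PSPACE-complete in quantitative reachability games [BBG+19]. Enforcing a promise through players who may opt out is a familiar device in that literature.

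That limited information leads to NEXP-hardness goes back to [PR79] and to *multi-prover proofs* [BFL91]. Parallel repetition [Raz98] keeps such proofs sound when a bounded number of bits leaks between the provers; see [AHL26]. We use that argument, with the memory of one agent as the leak. Our upper bounds use the promised-payoff method of [APS90]. What is new here is a routing game whose equilibria are forced to carry out a two-prover proof, although every move is public.

**Our contributions.** For pure strategies on acyclic networks with several sinks, we prove the following. Here $\beta,\gamma\ge0$ are any constants with $\beta+\gamma<1$.

- **Th. 1** With simultaneous decisions, under agent or edge priorities, there are games that have an SPE, but in which one agent needs $\Omega(n/\alpha)$ bits in every $\alpha$-approximate SPE.
- **Th. 2** In the same two settings, the existence of a memoryless SPE is NEXP-complete. Even among games that have an SPE, it is NEXP-hard to distinguish those with a memoryless SPE from those with no $n^\gamma$-approximate SPE using $n^\beta$ bits per agent.
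- **Th. 3** When agents take turns, a memoryless SPE always exists. Deciding whether one of them meets a deadline for a given agent is NEXP-complete, with the same gap in memory and approximation.

By Prop. 1, $O(n\log(n|V|))$ bits suffice whenever an SPE exists, and factor $n$ needs no memory. So Th. 1 is tight up to a logarithm for exact equilibria, and up to a constant in the factor that memoryless strategies can guarantee.

## 2 Preliminaries

We use the model of [Ism18], on acyclic digraphs.

**Definition 1 (FRoG).** A sequential FIFO routing game (FRoG) consists of an acyclic digraph $G=(V,E)$ and $n$ agents. Agent $i$ has a source $s_i$, and a sink $s_i^*\ne s_i$ reachable from it. Every edge $e$ holds a FIFO queue, and the *configuration* $Q(r)$ lists the contents of all queues at round $r$.

At round $0$, every agent decides an edge out of her source. At each round $r\ge1$, the first agent of every non-empty queue *leaves* her edge and *reaches* its head.

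- If the head is her sink, she exits with total delay $C_i=r$.
- Otherwise, if the head has no outgoing edge, she exits with $C_i=\infty$.
- Otherwise, she decides an outgoing edge.

An agent who decides $e$ at round $r$ *enters* $e$ at round $r+1$, that is, she is appended to its queue in $Q(r+1)$. ⋄

An agent who finds nobody ahead of her enters and leaves an edge in the same round. Nobody spends more than $n$ rounds on an edge, so every play ends by round $n|V|$.

An edge is *viable* for an agent if its head is her sink or has a path to her sink. An agent who takes a non-viable edge is *lost*, and her delay is $\infty$ whatever happens next. A play or a history is *clean* if nobody is lost in it.

### 2.1 Tie-breaking, Memory and Approximation

Agents who enter the same edge in the same round are ordered by one of the three rules of [Ism18]. The priorities are part of the instance.

- **(RO)** Decisions are simultaneous, and a fixed order on agents breaks ties.
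- **(RE)** Decisions are simultaneous, and each vertex breaks ties by a fixed order on its incoming edges. Agents who start from a common source are initially queued in a fixed order.
- **(RR)** Within each round, agents decide and queue one after another in a fixed order, and see the earlier decisions.

A *state* is what agents currently see. It is the configuration (a start symbol at round $0$), together with, under (RR), the decisions already made in this round. A *history* is a sequence $X_0,\dots,X_t$ of consecutive states from the start. A *strategy* of agent $i$ maps each history at which she decides to an edge. We write $C_i(\sigma\mid H)$ for her total delay when profile $\sigma$ is played from history $H$.

**Definition 2 (Approximate SPE).** For $\alpha\ge1$, a profile $\sigma$ is an *$\alpha$-SPE* if, for every history $H$, every agent $i$ who decides at $H$, and every strategy $\sigma_i'$,
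$$C_i(\sigma\mid H)\le\alpha\, C_i(\sigma_i',\sigma_{-i}\mid H).$$
An SPE is a $1$-SPE. ⋄

The game is finite, so the one-shot deviation principle applies: $\sigma$ is an SPE if and only if no agent ever gains by changing only her current decision.

**Definition 3 (Memory).** A strategy *uses $b$ bits* if there are functions $\mu$ and $\delta$ such that its decision after $X_0,\dots,X_t$ is $\delta(m_t,X_t)$, where $m_0=0^b$ and $m_j=\mu(m_{j-1},X_j)\in\{0,1\}^b$. A profile uses $b$ bits if each of its strategies does. It is *memoryless* if $b=0$. ⋄

The functions $\mu$ and $\delta$ are arbitrary, and they see the whole current state for free. In particular, we do not restrict them to payoff-relevant information as in [MT01]. The deviations that our lower bounds use to refute an equilibrium just follow a fixed path. These bounds therefore also hold if deviating agents have bounded memory.

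### 2.2 Computational Problems Studied

- **FRoG/$\mathcal R$/Mem**, for $\mathcal R\in\{\mathrm{RO},\mathrm{RE}\}$: given a FRoG and $b$ in unary, is there an SPE that uses $b$ bits?
- **FRoG/RR/Deadline**: given a FRoG, $b$ in unary, an agent $i$ and a threshold $\theta$, is there an SPE that uses $b$ bits and has $C_i\le\theta$?

Our lower bounds should be compared with the following upper bounds.

**Proposition 1.** *On acyclic networks, under each of the three rules:*

1. *There is a memoryless $n$-SPE.*
2. *For every SPE, there is an SPE with the same total delays that uses $O(n\log(n|V|))$ bits.*
3. *The problems above are in NEXP. They are in PSPACE when $b$ is at least the bound in item 2.*

*Proof.* 1. Let every agent who is not lost always take the first edge of a shortest path to her sink. Suppose she decides at round $r$, at distance $d$ from her sink. Her delay is at most $r+nd$, and no strategy gives less than $r+d$. Lost agents take a fixed outgoing edge and cannot improve.

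2. A subgame depends only on its round $r$ and state $X$. Let $\mathcal C(r,X)$ be the set of delay vectors of its SPEs. Their entries lie in $\{1,\dots,n|V|,\infty\}$.

By the one-shot deviation principle, $\mathbf c\in\mathcal C(r,X)$ if and only if there are a decision profile $\mathbf d^*$ at $X$, and a vector $\mathbf c^{\mathbf d}$ for every decision profile $\mathbf d$ at $X$, such that:

- $\mathbf c^{\mathbf d}$ is an SPE delay vector of the subgame that follows $\mathbf d$, completed with the delays of the agents who exit in this step;
- $\mathbf c^{\mathbf d^*}=\mathbf c$;
- $c_i^{\mathbf d}\ge c_i$ whenever $\mathbf d$ differs from $\mathbf d^*$ only in the decision of $i$.

Fix such a witness for every triple $(r,X,\mathbf c)$ with $\mathbf c\in\mathcal C(r,X)$. Each agent stores the current triple, starting from the delay vector of the given SPE, and plays her part of $\mathbf d^*$. The next state reveals the profile $\mathbf d$ actually played. She then stores the new round, the new state and $\mathbf c^{\mathbf d}$. By induction from the end of the game, this profile delivers the stored vector from every history, so it is an SPE. A triple takes $O(n\log(n|V|))$ bits.

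3. For NEXP, guess the tables of all functions $\mu$ and $\delta$. Then check the deadline, if there is one, and all one-shot deviations. The tables and the game tree have exponential size.

For PSPACE, evaluate the characterization of $\mathcal C(r,X)$ recursively. Once $\mathbf c$ and $\mathbf d^*$ are fixed, the vectors $\mathbf c^{\mathbf d}$ can be searched for one at a time. The recursion has polynomial depth. ∎

## 3 The Memory of Subgame Perfect Equilibria

**Theorem 1.** *Under (RO) and under (RE), for all integers $\alpha,k\ge1$, there is an acyclic FRoG with $n=O(\alpha k)$ agents and $O(n^2)$ vertices that has an SPE, and in which one fixed agent needs at least $k$ bits in every $\alpha$-SPE.*

We derive Th. 1 from a general reduction, Lemma 1, which also gives the results of Section 4.

**Definition 4 (Two-prover circuit).** A *two-prover circuit* $F$ is a circuit of NOT gates and binary OR gates. It has three non-empty blocks of inputs $u,a,w$ and two non-empty blocks of outputs $v,z$. Its size $S$ counts inputs, gates and outputs, and $k$ denotes the length of $z$. Its *value* is
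$$\omega(F)=\max_{f_1,f_2}\ \Pr_{u,w}\big[f_2(v)=z\big],\qquad\text{where }(v,z)=F(u,f_1(u),w).$$
Here $u$ and $w$ are uniform and independent, and $f_1,f_2$ range over all functions. ⋄

So a first prover answers question $u$ with $a$, and a second prover must guess $z$ from $v$ alone.

**Lemma 1.** *Given $F$ and an integer $\alpha\ge1$, one can build, in time polynomial in $\alpha S$, an acyclic FRoG with $n=O(\alpha S)$ agents and $O(n^2)$ vertices, two distinguished agents $A$ and $P_2$, and a threshold $\theta$, such that under each of the three rules:*

- **(a)** *There is an SPE with $C_A\le\theta$. If $\omega(F)=1$, there is a memoryless one.*
- **(b)** *Suppose that $2^b\,\omega(F)<1$, and that $\sigma$ is an $\alpha$-SPE in which $P_2$ uses $b$ bits. Then the rule is (RR), and $C_A(\sigma)>\alpha\theta$.*

The idea is as follows. A *challenger* chooses $u$, a prover $P_1$ chooses $a$, and the challenger chooses $w$. Each of $2k$ *auditors* may then object. Next, all agents who carry information about $u$, $a$ and $w$ exit, except for those who display $v$. Finally, a prover $P_2$ chooses $y\in\{0,1\}^k$.

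If the auditors foresee that $y\ne z$, one of them prefers to object. The challenger wants an objection, and an objection makes two further agents $A$ and $B$ play matching pennies. So in equilibrium $P_2$ must reproduce $z$ from $v$ and her memory. We call these $2k+5$ agents *players*. Every other agent will have a single path to her sink.

### 3.1 The Construction

**The circuit.** We extend $F$ to a circuit $\Phi$. The auditors are named $W_{j,c}$, for $1\le j\le k$ and $c\in\{0,1\}$. Each input of $\Phi$ is owned by a player:

| Inputs | $p$ | $q$ | $u$ | $a$ | $w$ | $o_{j,c}$ | $y_1,\dots,y_k$ |
|---|---|---|---|---|---|---|---|
| Owner | $A$ | $B$ | challenger | $P_1$ | challenger | $W_{j,c}$ | $P_2$ |

The circuit computes $(v,z)=F(u,a,w)$ and the bit $\mathrm{obj}=\bigvee_{j,c}o_{j,c}$. It has one output gate for each bit of $v$, called a *display*. Its other output gates are called *tolls*. Each toll will lie on a route of its owner. Players $A$, $B$ and the auditors will have two routes each, called lanes $0$ and $1$.

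| Toll | Value |
|---|---|
| $A$, lane $\ell\in\{0,1\}$ | $\mathrm{obj}\wedge[q\ne\ell]$ |
| $B$, lane $\ell\in\{0,1\}$ | $\mathrm{obj}\wedge[p=\ell]$ |
| challenger | $\neg\,\mathrm{obj}$ |
| $W_{j,c}$, lane $1$ (objection) | $[z_j\ne c]$ |
| $W_{j,c}$, lane $0$ (silence) | $[y_j\ne c]$ |

Each formula is computed from the bits that occur in it. This gives the following property.

> **(D)** Along wires, $p$ reaches only tolls of $B$, and $q$ only tolls of $A$. The inputs $u,a,w,y$ reach only tolls of auditors. The inputs $o_{j,c}$ reach only tolls of $A$, $B$ and the challenger.

We put $\Phi$ in a normal form with four kinds of gates:

- inputs, with one outgoing wire;
- NOT gates, with one incoming and one outgoing wire;
- OR gates, with one or two incoming wires and at most two outgoing wires;
- tolls, with one incoming wire, whose value they copy, and no outgoing wire.

A display is an OR gate with one incoming and no outgoing wire. A *repeater* is an OR gate with one incoming and one outgoing wire. We also require that every wire has a repeater at one of its ends. To obtain this form, copy values along trees of one-input OR gates, and then subdivide every wire by a repeater. The result has $L=O(S)$ gates.

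List the gates in a topological order made of four blocks:

1. the inputs $p,q,u,a,w,(o_{j,c})$, in this order;
2. all gates that are in none of the other blocks;
3. the inputs $y_1,\dots,y_k$;
4. the displays, and the non-input gates reachable from $y$.

Gates reachable from $y$ depend on no other input. So the only wires from blocks 1–2 to blocks 3–4 are those into displays. The silence tolls are in block 4, and all other tolls are in block 2.

Give the $j$-th gate $g$ the time $\tau(g)=10j$, and put
$$T=10(L+1),\qquad \theta=T+4k,\qquad M=\alpha\theta .$$

**Special edges and links.** Create an edge $e_g$ for every gate $g$. Create also five *finish edges*: one each for $A$, $B$ and the challenger, a *silence edge*, and an *objection edge*. These *special edges* are pairwise vertex-disjoint.

A *link* is a path whose inner vertices are new. Every agent has her own new source. To *schedule* an agent on $e$ at round $t$ and next on $e'$ at round $t'$, we add a link of $t'-t-1$ edges from the head of $e$ to the tail of $e'$. If $e'$ is her first special edge, we add a link of $t'-1$ edges from her source instead. Different agents get different links.

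**Agents other than players.** The sink of each of the following agents is the head of her last special edge.

- Every wire, from $g$ to $h$ say, has a *wire agent*. She is scheduled on $e_g$ at round $\tau(g)$ if hers is the first wire out of $g$, and at $\tau(g)+1$ if it is the second. She is next scheduled on $e_h$ at round
  - $\tau(h)$, if $h$ is a NOT gate;
  - $\tau(h)-1$, if hers is the first wire into an OR gate;
  - $\tau(h)-2$, if hers is the second wire into an OR gate, or if $h$ is a toll.
- Every toll $h$ has a *helper*, scheduled on $e_h$ at round $\tau(h)-1$.
- Every finish edge has a *crowd* of $M$ agents, all scheduled on it at round $T$.

**Players.** Every input $g$ has a new vertex $x_g$, its *fork*, and a decision round $d(g)$. We set $d(p)=d(q)=1$, and $d(g)=\tau(g)-2$ for all other inputs.

A player's source is joined to the fork of her first input $g$ by a link of $d(g)$ edges. For every input $g$, a link of $\tau(g)-d(g)-1$ edges joins $x_g$ to the tail of $e_g$. The owner sets $g=1$ by taking this link. She sets $g=0$ by taking the other edge out of $x_g$, which we now describe.

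*Players $A$, $B$ and the auditors* own one input $g$ each. Let $h_0$ and $h_1$ be the tolls of such a player's lanes.

- Lane $1$ goes through $e_g$ at round $\tau(g)$. She is next scheduled on $e_{h_1}$ at round $\tau(h_1)$.
- Lane $0$ begins with a link of $\tau(h_0)-d(g)-1$ edges from $x_g$ to the tail of $e_{h_0}$. This schedules her on $e_{h_0}$ at round $\tau(h_0)$.

After either toll, she is scheduled on a finish edge at round $T$. For $A$ and $B$ this is the player's own finish edge, and its head is her sink. For an auditor it is the silence edge on lane $0$, and the objection edge on lane $1$. The common sink of the auditors is the head of the silence edge. One shared link of $2k$ edges leads to it from the head of the objection edge.

*The challenger and the provers* have, for each of their inputs $g$, a new *merge vertex* $x_g'$. One edge joins the head of $e_g$ to $x'_g$, and a *bypass* link of three edges joins $x_g$ to $x_g'$. Either way, the player is due to reach $x_g'$ at round $\tau(g)+1$. If her next input is $g'$, a link of $d(g')-\tau(g)-1\ge7$ edges joins $x_g'$ to $x_{g'}$.

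A prover's sink is her last merge vertex. From the challenger's last merge vertex $x'_g$, a link of $\tau(h)-\tau(g)-2$ edges leads to the tail of $e_h$, where $h$ is her toll. This schedules her on $e_h$ at round $\tau(h)$. She is next scheduled on her finish edge at round $T$, and its head is her sink.

**Priorities.** Under (RO) and (RR), the order is: $A$, then $B$, then the other players, then the wire agents in the order of the gates where their wires start, then helpers and crowds.

Under (RE), every edge into the tail of a special edge belongs to the link of one agent, and we rank these edges as their agents are ranked above. At a merge vertex, the bypass comes first. Remaining choices are arbitrary.

The digraph is acyclic, since links respect the order of the gates. There are $O(L)+5M=O(\alpha S)$ agents. Each contributes $O(T)$ vertices, and $T\le n$.

### 3.2 Properties of the Network

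Call *routes* of an agent the source–sink paths laid out for her above. Agents are free to take any edge, so we first check that they have no others.

**Lemma 2.** *Every path from an agent's source to her sink is one of her routes.*

*Proof.* The only edge out of the tail of a special edge is that edge itself. This settles helpers and crowds.

The agent of a wire from $g$ to $h$ is forced as far as the head of $e_g$, and she must end with $e_h$. If $g$ is a repeater, her link is the only way out of the head of $e_g$. Otherwise $h$ is a repeater, and just two links enter the tail of $e_h$. One is hers, and the other starts at the source of another agent. In both cases her path is unique.

A player can depart from her routes only at the head of the edge of one of her inputs, by taking a wire agent's link. Her path then follows wires of $\Phi$. No wire enters an input, so the path can leave the wires only at a toll. From there it is forced to the sink of the toll's owner, and it meets no other sink of a player. By (D), that sink is not her own. ∎

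So an agent has two viable edges only if she is a player at one of her forks. The next lemma also covers histories that are not clean, in which lost agents may walk on the routes of players.

**Lemma 3.** *In every history, a player who reaches one of her forks $x_g$ does so at round $d(g)$. A prover has the same delay in all plays in which she is not lost. Apart from $A$ and $B$ at round $1$, no two agents have a choice between two viable edges in the same round.*

*Proof.* Nobody else can enter the link from a player's source to her first fork. This settles $A$, $B$ and the auditors.

For the challenger or a prover who stays on her routes, we show by induction that she enters the link leading to each fork on time, and ahead of every other agent who ever uses it. Assume this for $x_g$. She reaches $x_g$ at round $\tau(g)-2$, and every other agent who reaches it does so later. These other agents cannot delay her, and they reach $x'_g$ at round $\tau(g)+2$ or later.

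The only agent who can get to $e_g$ or $x_g'$ without passing $x_g$ is the agent of the wire out of $g$. She enters $e_g$ at round $\tau(g)$.

- If the player sets $g=1$, she wins the tie on $e_g$. She reaches $x'_g$ at round $\tau(g)+1$, before the wire agent.
- If the player takes the bypass, she also reaches $x_g'$ at round $\tau(g)+1$. The wire agent can at best tie with her there, and loses that tie under all three rules.

This completes the induction. It also shows that a prover exits at round $\tau(g)+1$, where $g$ is her last input. Finally, the rounds $d(g)$ are distinct, except that $d(p)=d(q)$. ∎

In a clean play, the players' decisions assign a value to every input, and hence to every gate of $\Phi$. A player other than a prover *passes* if the toll on her chosen route has value $0$. She *fails* if it has value $1$.

**Lemma 4.** *In every clean play:*

1. *The agent of a wire out of $g$ leaves $e_g$ on schedule if $g$ has value $0$, and one round late if $g$ has value $1$.*
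2. *A player leaves the edge of her toll on schedule if she passes, and one round late if she fails.*
3. *A player who passes has delay at most $\theta$, and exactly $T$ if she is $A$ or $B$. A player who fails has delay greater than $\alpha\theta$.*
4. *An auditor whose toll has value $\xi$ has delay $T+\xi M+\eta$, where $0\le\eta<2k$ if she is silent, and $2k\le\eta<4k$ if she objects.*

*Proof.* By Lemma 2, every link carries only its own agent, except for the auditors' shared link. That link is fed by a single edge. So nobody waits on a link.

We prove item 1 by induction along the order of the gates. Write $\tau=\tau(g)$.

*Input.* If the value is $1$, the owner enters $e_g$ at round $\tau$ and has priority, so the wire agent leaves at $\tau+1$. Otherwise the wire agent is alone, and leaves at $\tau$.

*NOT gate.* If the incoming value is $0$, both wire agents enter at $\tau$. The incoming one has priority, so the outgoing one leaves at $\tau+1$. If the incoming value is $1$, the incoming agent enters at $\tau+1$, and the outgoing one leaves at $\tau$.

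*OR gate.* Let the incoming values be $\xi_1$ and $\xi_2$. The incoming agents enter at rounds $\tau-1+\xi_1$ and $\tau-2+\xi_2$. The last of them leaves at round $\tau-1+\max(\xi_1,\xi_2)$. In particular, for $(\xi_1,\xi_2)=(0,1)$, both enter at $\tau-1$ and one of them waits until $\tau$. With one incoming wire, the same formula holds with $\xi_2=0$. The outgoing agents enter at $\tau$ and $\tau+1$, behind the incoming ones. So each is delayed by exactly $\max(\xi_1,\xi_2)$.

For item 2, consider a toll with time $\tau$. A player who uses it has not waited before, so she enters its edge at round $\tau$. If the value is $0$, the wire agent and the helper leave at $\tau-2$ and $\tau-1$, and the player leaves at $\tau$. If the value is $1$, these two agents both enter at $\tau-1$. They leave at $\tau-1$ and $\tau$, and the player leaves at $\tau+1$.

At most $2k$ players use any one finish edge. Those who pass enter it at round $T$, ahead of the crowd, and leave in rounds $T,\dots,T+2k-1$. Those who fail enter at $T+1$, behind the whole crowd, and leave in rounds $T+M,\dots,T+M+2k-1$. An objecting auditor then needs $2k$ more rounds. Each of $A$ and $B$ is the only player on her finish edge. Items 3 and 4 follow, since $\theta=T+4k$ and $M=\alpha\theta$. ∎

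We next describe what the configuration shows and what it forgets. Let $r^*=\tau(y_1)-5$, a round between blocks 2 and 3.

**Lemma 5.** *In clean plays:*

1. *Whenever $P_1$ decides at a fork, the configuration determines $u$. Whenever $P_2$ does, it determines $v$.*
2. *Among plays with $\mathrm{obj}=0$, the configuration $Q(r^*)$ is a function of $(p,q,v)$.*
3. *From round $r^*$ on, only $P_2$ ever has two viable edges.*

*Proof.* 1. By Lemma 3, the fork at which a prover stands determines the round. When $P_1$ decides, the agents of the wires out of $u$ are on their links to block 2. When $P_2$ decides, the agents of the wires into displays are on their links from block 2 to block 4. By Lemma 4, each of these agents is at her scheduled position if her bit is $0$, and one edge behind it if her bit is $1$.

2. We locate every agent at round $r^*$.

- Prover $P_1$, the helpers of block 2, and the agents of wires that end in block 2 have exited.
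- Prover $P_2$, the crowds, the other helpers, and the agents of wires that start in blocks 3–4 are on their first links, at fixed positions.
- All auditors are on lane $0$, on schedule, and have not yet reached their tolls.
- The challenger is on the link after her toll, exactly one round late.
- Players $A$ and $B$ are on schedule, on the links after their tolls in lanes $p$ and $q$.
- The remaining agents belong to wires into displays. Their positions are given by $v$.

3. All decision rounds, other than those of $y$, come before $r^*$. ∎

### 3.3 The Equilibria

*Proof (Lemma 1(a)).* An agent with exactly one viable edge takes it. A lost agent takes the first outgoing edge in some fixed order. Players $A$ and $B$ take lane $0$.

If $\omega(F)=1$, let $f_1,f_2$ attain this value. Prover $P_1$ plays $a=f_1(u)$, and $P_2$ plays $y=f_2(v)$. They read $u$ and $v$ from the current state, as in Lemma 5(1). At a fork, in a state that occurs in no clean play, they choose $0$. These strategies are memoryless.

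For general $F$, prover $P_1$ plays $a=0\cdots0$. Prover $P_2$ computes $z$ from the history and plays $y=z$; she chooses $0$ if the history is not clean. In both cases:

> $(*)$ In every clean play in which the provers follow their strategies, $y=z$.

It remains to fix the decisions of the challenger and the auditors at their forks. We use backward induction. By Lemma 3, such a player is the only agent with two viable edges in her round, so the other decisions of that round are already fixed. She takes the edge that minimizes her delay under the continuation already defined, and prefers $0$ if both are equal.

If the provers are memoryless, the same induction shows that the continuation, and hence this decision, depends only on the current state. The whole profile $\sigma$ is then memoryless.

We check one-shot deviations at an arbitrary history. A lost agent cannot gain. An agent who is not lost has finite delay under $\sigma$, so she does not gain by taking a non-viable edge. The provers are indifferent between their viable edges, by Lemma 3. The challenger and the auditors decide optimally by construction.

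This leaves $A$ and $B$ at round $1$. Fix any of the four pairs $(p,q)$, and let play continue by $\sigma$. This play is clean. Consider auditor $W_{j,c}$ at her fork. The string $z$ is already fixed, and both of her choices lead to clean plays in which the provers follow their strategies. By $(*)$, her toll has the same value $[z_j\ne c]$ in both plays. By Lemma 4(4), silence is strictly better, so she is silent.

Hence $\mathrm{obj}=0$. Both $A$ and $B$ pass, with delay $T$, for all four pairs $(p,q)$. So neither gains by deviating, $\sigma$ is an SPE, and $C_A=T\le\theta$. ∎

*Proof (Lemma 1(b)).* At a clean history, $\sigma$ prescribes a viable edge to every deciding agent. Otherwise her delay would be infinite, while following a path to her sink gives a finite delay. So play from a clean history stays clean, even if one player switches to another of her routes. Lemma 4(3) and the $\alpha$-SPE condition now give:

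> $(**)$ If a player decides at a clean history and fails under $\sigma$ from there, then no switch of route at that history makes her pass.

Consider the play of $\sigma$ from the start.

*Case 1: $\mathrm{obj}=1$ in this play.* Suppose that $p=q$, so that $B$ fails. Under all three rules, $B$ can switch lanes without affecting $p$. She then passes whatever the new value of $\mathrm{obj}$, contrary to $(**)$.

So $p\ne q$. Then $A$ fails, and $C_A(\sigma)>\alpha\theta$. Under (RO) and (RE), $A$ could switch to lane $q$ without affecting $q$, and pass. This again contradicts $(**)$, so the rule is (RR), as claimed.

*Case 2: $\mathrm{obj}=0$ in this play.* We show that $\omega(F)\ge2^{-b}$, which contradicts the hypothesis.

For any pair $(u,w)$, let $\rho(u,w)$ be the play in which the challenger follows the route $(u,w)$ and everyone else follows $\sigma$. All these plays are clean, and they agree with the play of $\sigma$ up to her first fork. In particular they have the same $p$ and $q$. The challenger fails under $\sigma$, so by $(**)$ she fails in every $\rho(u,w)$. Thus $\mathrm{obj}=0$ in all of them.

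Prover $P_1$ makes all her decisions before the first fork of $w$. Her string in $\rho(u,w)$ is therefore a function $a=f_1(u)$.

We claim that $y=z$ in $\rho(u,w)$. Suppose that $y_j\ne z_j$, and consider the history in this play at which auditor $W_{j,z_j}$ decides at her fork. The challenger has no forks left, so the play of $\sigma$ from this history is the rest of $\rho(u,w)$. In it the auditor is silent and fails. If she objects instead, $z$ does not change, her toll has value $0$, and she passes. This contradicts $(**)$ and proves the claim.

Let $m(u,w)\in\{0,1\}^b$ be the memory of $P_2$ at the first state of round $r^*$ in $\rho(u,w)$. Since $p$ and $q$ are fixed, Lemma 5(2) shows that this state is a function of $v$. By Lemma 5(3), this state and the memory of $P_2$ determine the rest of the play, and hence $y$. So there are functions $f_2^m$, one for each $m\in\{0,1\}^b$, such that for all $(u,w)$,
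$$f_2^{m(u,w)}(v)=z,\qquad\text{where }(v,z)=F(u,f_1(u),w).$$
Some $m$ equals $m(u,w)$ for at least a fraction $2^{-b}$ of the pairs $(u,w)$. The functions $f_1$ and $f_2^m$ then show that $\omega(F)\ge2^{-b}$. ∎

*Proof (Theorem 1).* Let $u$ and $a$ be single bits, let $w$ have $k$ bits, and let $F$ output $v=u$ and $z=w$. Then $S=O(k)$ and $\omega(F)=2^{-k}$. By Lemma 1(a), the resulting game has an SPE. By Lemma 1(b), under (RO) and (RE) it has no $\alpha$-SPE in which $P_2$ uses fewer than $k$ bits. ∎

For $\alpha=1$, these games need $\Omega(n)$ bits, while Prop. 1 gives $O(n\log n)$ for all games with polynomially many vertices that have an SPE. For $k=1$, they have no memoryless $\alpha$-SPE, with $\alpha=\Omega(n)$. So under (RO) and (RE), the best factor that memoryless strategies guarantee on acyclic networks is $\Theta(n)$.

## 4 The Complexity of Bounded-Memory Equilibria

Fix constants $\beta,\gamma\ge0$ with $\beta+\gamma<1$. Hardness is under polynomial-time many-one reductions.

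**Theorem 2.** *Under (RO) and under (RE), given an acyclic FRoG that has an SPE, it is NEXP-hard to distinguish between:*

- *(yes) there is a memoryless SPE;*
- *(no) there is no $n^\gamma$-SPE that uses at most $n^\beta$ bits.*

*In particular, FRoG/RO/Mem and FRoG/RE/Mem are NEXP-complete. This holds for $b=0$, and also for $b=\lfloor n^{1-\varepsilon}\rfloor$ with any fixed rational $\varepsilon\in(0,1]$.*

Under (RR), backward induction on states always gives a memoryless SPE. The difficulty then lies in selecting a good one.

**Theorem 3.** *Under (RR), given an acyclic FRoG, an agent $A$ and a threshold $\theta$ such that some SPE has $C_A\le\theta$, it is NEXP-hard to distinguish between:*

- *(yes) some memoryless SPE has $C_A\le\theta$;*
- *(no) every $n^\gamma$-SPE that uses at most $n^\beta$ bits has $C_A>n^\gamma\theta$.*

*In particular, FRoG/RR/Deadline is NEXP-complete.*

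We use two published results.

**The PCP theorem for NEXP** ([BFL91, AS98, ALM+98]; see [AB09, Th. 11.8]). For every language $\Lambda\in\mathrm{NEXP}$, there are a constant $t$ and a polynomial-time algorithm with the following properties. Given $x$ and a string $u$ of $\mathrm{poly}(|x|)$ random bits, it outputs a *test*, which consists of $t$ addresses of polynomial length and a predicate $\varphi_u$ on $\{0,1\}^t$. If $x\in\Lambda$, some assignment of bits to addresses satisfies all tests. If $x\notin\Lambda$, every assignment satisfies at most half of them.

**The parallel repetition theorem** [Raz98]. For every $\lambda>0$ and every bound on the sizes of the answer sets, there is a $\kappa>0$ with the following property. If a two-prover one-round game with such answer sets has value at most $1-\lambda$, then for all $k\ge1$ its $k$-fold parallel repetition has value at most $2^{-\kappa k}$.

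The next lemma is the standard passage from tests to two provers [FRS94], in the form of Def. 4.

**Lemma 6.** *For every $\Lambda\in\mathrm{NEXP}$, there are a constant $\kappa>0$ and a polynomial $s$ as follows. Given $x$ and $k\ge1$, one can build, in time polynomial in $|x|$ and $k$, a two-prover circuit $F$ of size at most $k\,s(|x|)$, with $z$ of length $k$. If $x\in\Lambda$ then $\omega(F)=1$, and otherwise $\omega(F)\le2^{-\kappa k}$.*

*Proof.* First merge repeated addresses within each test. Next we make every predicate satisfiable. Add one random bit $\xi$ to $u$, and replace each unsatisfiable test by the test that the bit at address $0\cdots0$ equals $\xi$. If $x\in\Lambda$, no test is replaced. If $x\notin\Lambda$, every assignment still fails at least a quarter of the tests. Finally, add ignored addresses, so that every test has exactly $t$ distinct addresses, where $t\ge2$ is a power of two.

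Consider the following game. The first prover receives $u$ and answers $a\in\{0,1\}^t$. Let $\tilde a=a$ if $a$ satisfies $\varphi_u$, and otherwise let $\tilde a$ be the first string that does. For a uniform $w\in\{1,\dots,t\}$, the second prover receives the $w$-th address $v$ of the test. The provers win if she answers $z=\tilde a_w$. The addresses are distinct, so winning depends only on the questions and answers.

If $x\in\Lambda$, both provers answer according to a satisfying assignment, and always win. Suppose that $x\notin\Lambda$. The strategy of the second prover is an assignment. On every test that it fails, it differs from $\tilde a$ in some position. So the value is at most $1-1/(4t)$.

The map $(u,a,w)\mapsto(v,z)$ has a circuit of polynomial size, which can be built in polynomial time. Let $F$ consist of $k$ disjoint copies of it. Then $\omega(F)$ is the value of the $k$-fold repetition of the game. The answer sets have sizes $2^t$ and $2$, so the parallel repetition theorem gives a constant $\kappa$ that depends only on $t$. ∎

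*Proof (Theorems 2 and 3).* Membership in NEXP is Prop. 1(3). For hardness, fix $\Lambda\in\mathrm{NEXP}$, and take $\kappa$ and $s=s(|x|)$ from Lemma 6. We may assume that $s$ is an integer and exceeds any given constant.

Choose an integer $D>2/(1-\beta-\gamma)$, and put $i=\lfloor\beta D\rfloor+1$ and $j=D-1-i$. Then
$$i>\beta D\qquad\text{and}\qquad j\ge(1-\beta)D-2>\gamma D .$$
Apply Lemma 6 with $k=s^i$, and then Lemma 1 with $\alpha=s^j$. This takes time polynomial in $|x|$. The game has $n\le K\alpha ks=Ks^D$ agents, for an absolute constant $K\ge1$. Since $s$ is large enough,
$$n^\beta\le Ks^{\beta D}<\kappa k\qquad\text{and}\qquad n^\gamma\le Ks^{\gamma D}\le\alpha .$$
By Lemma 1(a), the game always has an SPE with $C_A\le\theta$.

If $x\in\Lambda$, then $\omega(F)=1$, and this SPE can be taken memoryless.

If $x\notin\Lambda$, then $2^b\omega(F)\le2^{b-\kappa k}<1$ for every $b\le n^\beta$. An $n^\gamma$-SPE that uses $b$ bits is also an $\alpha$-SPE, so Lemma 1(b) applies to it. Under (RO) and (RE), no such profile exists. Under (RR), every such profile has $C_A>\alpha\theta\ge n^\gamma\theta$. ∎

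For $b=0$, it suffices to take $k=1$ in Lemma 6. The memoryless problems are therefore NEXP-complete even when only seven agents have more than one path to their sink.

Neither exponent can go beyond one. By Prop. 1, the no-case of Th. 2 is empty if $\gamma\ge1$. It is also empty if $\beta>1$, for large $n$ and networks with polynomially many vertices.

## 5 Conclusion

On acyclic networks with several sinks, the complexity of pure equilibria in sequential routing games depends on memory. With a suitable $O(n\log(n|V|))$ bits per agent, no SPE delay vector is lost, and existence can be decided in polynomial space. With $n^{1-\varepsilon}$ bits, or with none, existence under simultaneous decisions is NEXP-complete. Priorities on edges do not help, although with a single sink they guarantee a memoryless SPE [CCCW17].

Two gaps remain. For exact equilibria on networks of polynomial size, the worst-case memory lies between $\Omega(n)$ and $O(n\log n)$ bits. For intermediate factors $\alpha$, we do not know whether about $n/\alpha$ bits suffice in every game that has an SPE.

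## References

[AB09] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[AHL26] V. R. Asadi, A. Hasegawa, and F. Le Gall. Multi-Prover Interactive Proof Systems with Leakage. arXiv:2605.09872, 2026.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM*, 45(3), 1998.

[APS90] D. Abreu, D. Pearce, and E. Stacchetti. Toward a Theory of Discounted Repeated Games with Imperfect Monitoring. *Econometrica*, 58(5), 1990.

[AS98] S. Arora and S. Safra. Probabilistic Checking of Proofs: A New Characterization of NP. *Journal of the ACM*, 45(1), 1998.

[BBG+19] T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin, and M. van den Bogaard. The Complexity of Subgame Perfect Equilibria in Quantitative Reachability Games. arXiv:1905.00784, 2019.

[BFL91] L. Babai, L. Fortnow, and C. Lund. Non-Deterministic Exponential Time Has Two-Prover Interactive Protocols. *Computational Complexity*, 1, 1991.

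[BMSS20] N. Bertrand, N. Markey, S. Sadhukhan, and O. Sankur. Dynamic Network Congestion Games. arXiv:2009.13632, 2020.

[CCCW17] Z. Cao, B. Chen, X. Chen, and C. Wang. A Network Game of Dynamic Traffic. arXiv:1705.01784, 2017.

[CCCW21] Z. Cao, B. Chen, X. Chen, and C. Wang. Atomic Dynamic Flow Games: Adaptive vs. Nonadaptive Agents. *Operations Research*, 69(6), 2021.

[FRS94] L. Fortnow, J. Rompel, and M. Sipser. On the Power of Multi-Prover Interactive Protocols. *Theoretical Computer Science*, 134(2), 1994.

[Ism17] A. Ismaili. Routing Games over Time with FIFO Policy. In *WINE*, 2017. arXiv:1709.09484.

[Ism18] A. Ismaili. The Complexity of Sequential Routing Games. arXiv:1808.01080, 2018.

[MT01] E. Maskin and J. Tirole. Markov Perfect Equilibrium I: Observable Actions. *Journal of Economic Theory*, 100(2), 2001.

[PR79] G. L. Peterson and J. H. Reif. Multiple-Person Alternation. In *FOCS*, 1979.

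[Raz98] R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.

[UW11] M. Ummels and D. Wojtczak. The Complexity of Nash Equilibria in Stochastic Multiplayer Games. *Logical Methods in Computer Science*, 7(3), 2011.

[WHK14] T. L. Werth, M. Holzhauser, and S. O. Krumke. Atomic Routing in a Deterministic Queuing Model. *Operations Research Perspectives*, 1(1), 2014.
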